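# Equilibrium Category Pricing with Endogenous Store Traffic: Convergence Under Symmetric Switching

Claude

*Autonomous unpublished manuscript*

Fox, Postrel, and Semple (2009) showed that a retailer whose prices affect future traffic should, over a long horizon, charge the constant prices that maximize a simple ratio. We ask whether this survives when any number of forward-looking retailers compete. Shoppers are identical, see prices only in the store, and divide among stores in fixed proportions when they defect. Retailers share a discount factor.

We prove that the unique equilibrium of the finite-horizon game converges to constant prices as the horizon grows. The theorem requires symmetric switching, shopper inertia, and a curvature and a range condition on each store's response functions. The limit maximizes a determinant version of the single-store ratio and is the only equilibrium in price calendars. In the linear-quadratic model, it suffices that switching be symmetric and that every store lose between 5% and 50% of its visitors per period. In that model, convergence extends to sufficiently patient multistore chains in closed, connected markets. Symmetry cannot be dropped from the general theorem: on a one-way ring of stores, prices can fail to settle for almost every terminal valuation of traffic.

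*Key words:* retailing; category pricing; store traffic; dynamic oligopoly; stochastic games; value iteration

## 1. Introduction

> There is only one boss. The customer. And he can fire everybody in the company from the chairman on down, simply by spending his money somewhere else. (Attributed to Sam Walton)

A grocer who raises prices earns more on today's baskets and loses some of tomorrow's visits. Fox, Postrel, and Semple (2009; hereafter FPS) formalized this trade-off. If π(p) is profit per visit, φ(p) the traffic growth factor, and γ the discount factor, their finite-horizon problem converges to the choice of one price vector maximizing

$$\frac{\pi(p)}{1-\gamma\phi(p)}.\tag{1}$$

They viewed φ as a reduced form for competition and left the game among retailers open.

The game differs in an essential way. A lost shopper may come back, and how soon depends on the prices that rivals will charge. Those prices depend in turn on what each rival expects of all the others. The monotonicity argument of FPS is no longer available, and backward induction in general games can cycle forever. A constant-price equilibrium might therefore exist without describing how retailers behave over any long horizon.

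This paper makes three contributions. First, under the four assumptions of §3.3, it proves that long horizons do lead to constant prices (Proposition 2). There is no restriction on the number of stores or categories, the discount factor, the stores' relative sizes, or the strength of the links between them. Second, it extends convergence to patient multistore chains in closed, connected linear-quadratic markets (Proposition 3). Third, it shows that the direction of shopper flows matters. A market that meets every assumption except symmetric switching can have a unique constant-price equilibrium that competition almost never approaches (Proposition 4).

Section 2 discusses earlier work, §3 presents the model and results, and §4 concludes. Proofs and examples are in the appendices.

## 2. Literature Review

Little and Shapiro (1980) argued that concern for repeat visits restrains supermarket prices. FPS made this concern dynamic and used it to explain why category demand appears inelastic. Models of switching costs (Beggs and Klemperer 1992, Dubé et al. 2009) also give firms a reason to invest in customers, but their customers compare current prices before choosing. Ours do not.

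The closest dynamic model is the service duopoly of Hall and Porteus (2000). As here, customers switch after a bad experience and equilibrium values are linear in the customer base. Gans (2002) studies many suppliers who commit to fixed quality levels. Dong et al. (2019) prove existence of equilibrium in static price competition under the Markov chain choice model, which resembles our game restricted to constant prices.

Existence of a constant-price equilibrium is known. Jin et al. (2022, §8.1) study stochastic games in which each player controls one state and is paid only there. They obtain pure stationary equilibria from a potential function when rewards have one sign. Cominetti et al. (2022) derive a related potential from the Markov chain tree theorem. Proposition 1(a) is that argument in our notation, and we claim no novelty for it.

The potential compares constant strategies only. It does not control backward induction or equilibria with changing prices, as Proposition 4 shows. Backward induction converges in zero-sum discounted games (Shapley 1953), but it can cycle in general-sum games with just two players and two states (Zinkevich et al. 2005). We know of no earlier convergence theorem for this kind of oligopoly with arbitrarily many unequal firms on a network.

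Our proof borrows two ideas. Lemma 2 is a discrete relative of the duality estimate for diffusions with rough coefficients (Pierre and Schmitt 1997). Adding such estimates to form a Lyapunov function follows Willems (1972). The new step is a decomposition of customer values to which these ideas apply.

## 3. Model

There are N stores, independently owned until §3.5. Store i chooses a vector $p_i$ of category prices from a compact set $P_i$. Its profit per visit $\pi_i(p_i)$ is continuous and positive somewhere. A visitor defects with probability $h_i(p_i)\in(0,1)$, which is also continuous. A defector next visits store j with probability $R_{ij}$, where $R_{ii}<1$, and leaves the market with probability $1-\sum_jR_{ij}\ge0$.

Write $H=\operatorname{diag}(h_i)$, $\Pi=\operatorname{diag}(\pi_i)$, and $L=I-R$. The row vector of traffic starts strictly positive and follows

$$T_{t+1}=T_t\Phi(p_t),\qquad \Phi(p)=I-H(p)L .$$

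Retailers observe all past prices and move simultaneously. Retailer i maximizes $\sum_t\gamma^tT_{t,i}\,\pi_i(p_{t,i})$, where $0<\gamma<1$. With $N=1$ and $R=0$, this is the FPS model with $\phi=1-h$. A market-wide growth factor can be absorbed into γ if their product is below one.

A store that loses D dollars on each defection solves

$$f_i(D)=\max_{p\in P_i}\ \{\pi_i(p)-D\,h_i(p)\}.\tag{2}$$

Throughout, we require that (2) have a unique solution $p_i(D)$ for every real D. Let $\bar h_i$ be the largest admissible defection rate. Let $h_i^\circ$ be the rate at the prices that maximize profit per stay, $\pi_i/h_i$.

**Definition.** A market is *linear-quadratic* (LQ) if every store has the following form.

- Profit $\pi_i$ is quadratic with negative definite Hessian $A_i$, and $h_i(p)=\alpha_i+\beta_i^{\top}p$.
- Admissible prices are $P_i=\{p:\pi_i(p)\ge0,\ h_i(p)\le\bar h_i\}$.
- The smallest and largest values $h_i^-,h_i^+$ of $h_i$ on $\{\pi_i\ge0\}$ satisfy $0<h_i^-<\bar h_i\le h_i^+$.

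This is the LQ class of FPS on the sloping part of their traffic function. The best profit attainable at defection rate h is $\lambda_i(h-h_i^-)(h_i^+-h)$ for some $\lambda_i>0$.

### 3.1. Finite-Horizon Game

Let $(K_n)_{ji}$ be the value to retailer i of a visitor at store j when n periods remain. The terminal valuation $K_0$ is an arbitrary matrix. The loss from a defection is

$$D_{n,i}=\gamma\,(LK_n)_{ii}.$$

With $n+1$ periods left, retailer i receives $T_i[\pi_i(p_i)-D_{n,i}h_i(p_i)]$ plus terms that do not involve $p_i$. Traffic stays positive, so $p_i(D_{n,i})$ is strictly dominant at that stage. By induction, the game has a unique subgame perfect equilibrium, given by

$$K_{n+1}=F(K_n)\equiv\Pi_n+\gamma(I-H_nL)K_n,\tag{3}$$

where $\Pi_n$ and $H_n$ are evaluated at the prices $p_i(D_{n,i})$.

### 3.2. Infinite-Horizon Game with Constant Prices

A *constant-price equilibrium* is a subgame perfect equilibrium in which each store charges the same prices after every history. By the one-shot deviation principle, these equilibria correspond to the fixed points of F. Define

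$$V(p)=\frac{\prod_i\pi_i(p_i)}{\det\,(I-\gamma\Phi(p))}\tag{4}$$

on profiles with nonnegative profits. For one store, (4) is (1).

**Proposition 1 (Constant Prices).** *(a) A profile is a constant-price equilibrium if and only if all profits are positive and no retailer can raise V by changing its own prices. In particular, every maximizer of V is one. (b) An LQ market has exactly one constant-price equilibrium, whatever the matrix R.*

*Proof.* See Appendix 1.

### 3.3. Convergence to Constant Prices

**Assumption 1 (Curvature).** *Each $\sqrt{f_i}$ is concave where $f_i>0$.*

Every LQ market satisfies Assumption 1, but the assumption does not impose a functional form.

**Assumption 2 (Symmetric Switching).** *There are weights $d_i>0$ with $d_iR_{ij}=d_jR_{ji}$ for all i and j.*

The stores need not be alike. The assumption holds whenever defectors choose in proportion to a store's attractiveness times a symmetric measure of closeness, as in gravity models of retail trade (Huff 1964). Logit diversion, $R_{ij}=\nu_j$ with $\nu_j>0$, is a special case.

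**Assumption 3 (Inertia).** *No matrix $\Phi(p)$ has a negative eigenvalue.*

By Gershgorin's theorem, this holds if every $\bar h_i\le1/2$.

**Assumption 4 (Range).** *$h_i^\circ\ge0.3\,\bar h_i$ for every i.*

A *price calendar* is a sequence of prices that depends only on the date. An equilibrium in calendars is a Nash equilibrium among such sequences.

**Proposition 2 (Convergence).** *Under Assumptions 1–4, there is exactly one constant-price equilibrium $p^*$, and it maximizes V. Let $K^*$ and $D^*$ be its customer values and defection losses.*

1. *For every terminal valuation $K_0$, the opening prices of the n-period game converge to $p^*$. Moreover, $K_n\to K^*$ and $D_n-D^*=O(\gamma^n)$.*
2. *Charging $p^*$ forever is the only infinite-horizon equilibrium in price calendars.*

*Proof.* See Appendix 1.

**Corollary 1.** *Proposition 2 applies to any LQ market with symmetric switching and $\bar h_i\le\min\{1/2,\,10h_i^-\}$ for all i. In particular, it applies under symmetric switching if all admissible defection rates lie between 5% and 50%. Prices converge at rate $O(\gamma^n)$.*

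The idea of the proof is as follows. When store j departs from $p_j^*$, it changes its own profit per stay. It also changes the length of a stay at j, which delays or hastens the shopper's return to every rival. Bounding the second effect one rival at a time gives an estimate that deteriorates as stores are added.

Under symmetric switching, however, equilibrium customer values can be written as inner products of vectors attached to the stores. All the delay effects are then projections of a single vector-valued process. One quadratic function of that process and of the profit effects shrinks by the factor $\gamma^2$ in each period.

### 3.4. Category Prices in Equilibrium

Let $\sigma_i=(1-\gamma)[(I-\gamma\Phi(p^*))^{-1}]_{ii}<1$. This is the discounted share of present and future periods that today's visitor will spend at store i.

**Corollary 2.** *In any constant-price equilibrium, $D_i^*=(1-\sigma_i)\pi_i/h_i$. If prices are interior and the response functions are differentiable, then for every category c,*

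$$\frac{\partial\ln\pi_i}{\partial p_{ic}}=(1-\sigma_i)\,\frac{\partial\ln h_i}{\partial p_{ic}}.\tag{5}$$

*Proof.* The diagonal of (3) gives $(1-\gamma)K^*_{ii}=\pi_i-h_iD_i^*$, and the left side equals $\sigma_i\pi_i$. The first-order condition of (2) gives (5). □

Thus the FPS explanation of inelastic demand survives. Where a higher price raises defection, profit per visit is still increasing in that price. In an LQ market with interior prices, $p_i^*=p_i^{\rm myp}+D_i^*A_i^{-1}\beta_i$, where $p_i^{\rm myp}$ maximizes $\pi_i$. Competition changes the depth of the discount from myopic prices but leaves its division among categories unchanged.

A retailer who treats defectors as lost for good replaces $\sigma_i$ by $(1-\gamma)/(1-\gamma+\gamma h_i)\le\sigma_i$. At given prices, this overstates the loss from a defection (Example 1).

### 3.5. Multistore Chains

Now partition the stores among firms. Each firm sets prices store by store to maximize its total discounted profit. Let $k(i)$ be the owner of store i, and let $\Omega_{ik}=1$ if $k=k(i)$ and zero otherwise. The matrix $K_n$ has one column per firm. The argument of §3.1 gives a unique finite-horizon equilibrium, with

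$$K_{n+1}=F(K_n)\equiv\Pi_n\Omega+\gamma(I-H_nL)K_n,\qquad D_{n,i}=\gamma(LK_n)_{i,k(i)}.\tag{6}$$

Call the market *closed and connected* if R is stochastic and irreducible.

**Proposition 3 (Chains).** *Consider a closed and connected market satisfying the hypotheses of Corollary 1. There is $\gamma_0<1$ such that, for every $\gamma\in[\gamma_0,1)$ and every ownership pattern, the constant-price equilibrium exists and is unique, and conclusions 1 and 2 of Proposition 2 hold.*

*Proof.* See Appendix 1.

### 3.6. One-Way Switching

**Proposition 4 (Nonconvergence).** *There is an LQ market of independent stores that satisfies Assumptions 1, 3, and 4 and has a unique constant-price equilibrium, but in which, for Lebesgue-almost every $K_0$, the opening prices of the n-period game have no limit as $n\to\infty$.*

*Proof.* See Appendix 1.

In this market, defectors move in one direction around a ring of identical stores. Costs and demand never change, yet equilibrium prices keep moving however distant the end of the game is. Its break-even defection rate is small, so the example shows that Proposition 2 needs symmetry. It does not settle whether Corollary 1 does. Example 2 shows that inertia cannot be dropped either.

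## 4. Conclusion, Limitations, and Future Research

Under Assumptions 1–4, the single-store theory of traffic-based pricing carries over to oligopoly. Long horizons select one set of constant prices. These prices maximize (4) and can be computed by iterating (3). Each retailer needs just one statistic about its rivals, the share of future visits that its own shoppers will give it. Without symmetric switching, a unique constant-price equilibrium can be a poor guide to behavior.

Our results have several limits. They do not exclude infinite-horizon equilibria that condition on rivals' past prices or on traffic, such as collusive ones. They show only that finite-horizon equilibria do not approach any other price path. We were unable to remove Assumption 4 and do not claim that its constant is sharp. The model also omits advertised prices, shopper heterogeneity, unequal discount factors, and any effect of prices on where defectors go. Convergence for impatient chains remains open.

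## Appendix 1. Proofs of Propositions

**Proof of Proposition 1.** (a) Constant prices have values $K(p)=(I-\gamma\Phi(p))^{-1}\Pi(p)$. Compute $D_i$ from $K(p)$, and let $p'$ differ from p only at store i. Column i of $K(p')-K(p)$ equals

$$\big\{[\pi_i(p_i')-D_ih_i(p_i')]-[\pi_i(p_i)-D_ih_i(p_i)]\big\}\,(I-\gamma\Phi(p'))^{-1}e_i ,$$

where $e_i$ is the ith unit vector. Hence $p_i=p_i(D_i)$ if and only if $p_i$ maximizes $K_{ii}$ given the other prices.

By Cramer's rule, $K_{ii}=\pi_iC_{ii}/\det(I-\gamma\Phi)$. The determinant is positive, and the cofactor $C_{ii}$ is positive and independent of $p_i$. So p is an equilibrium exactly when each $p_i$ maximizes $\pi_i/\det(I-\gamma\Phi)$. This forces $\pi_i>0$ and gives the stated condition. A maximizer of V exists by compactness.

(b) In equilibrium, each store earns the best profit available at its defection rate. That profit, $\lambda_i(h-h_i^-)(h_i^+-h)$, is strictly log-concave in $\ln h$ because $h_i^->0$. Also,

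$$\det(I-\gamma\Phi)=\sum_{S\subseteq\{1,\dots,N\}}(1-\gamma)^{N-|S|}\gamma^{|S|}\det(L_S)\prod_{i\in S}h_i .$$

The principal minors $\det(L_S)$ are nonnegative because R is substochastic. The determinant is therefore log-convex in $(\ln h_i)$. Thus $\ln V$ is smooth and strictly concave on a product of intervals, and a coordinatewise maximizer is the unique global maximizer. □

**Preliminaries.** We prove Propositions 2 and 3 together using (6). Independent ownership is the case $\Omega=I$.

Write $h(D)=h_i(p_i(D))$, suppressing the store index. Uniqueness in (2) makes $p_i(D)$ continuous. The function f is convex with $f'=-h$, so h is nonincreasing in D. We have $f(D)>0$ exactly when $D<\bar D\equiv\max\pi/h$, and $h(\bar D)=h^\circ$. Define the length of a stay and the profit per stay by

$$\ell=1/h,\qquad u=\pi/h=D+f\ell .$$

For arrays x, y whose entries are scalars or vectors, put

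$$\langle x,y\rangle=\sum_jd_j\,x_j\cdot y_j,\qquad Q(x)=\langle x,Lx\rangle .$$

By Assumption 2, L is self-adjoint for this inner product, with spectrum in $[0,2]$. Hence $Q\ge0$ and $\langle Lx,Lx\rangle\le2Q(x)$.

The map F is continuous and preserves the box $|K_{jk}|\le\max|\pi_i|/(1-\gamma)$. By Brouwer's theorem it has a fixed point $K^*$. Stars refer to this fixed point.

**Lemma 1.** *Under Assumption 2, for every bounded set of terminal valuations there is $n_0$ such that $D_{n,i}<\bar D_i$ for all i and all $n\ge n_0$. In particular, $D_i^*<\bar D_i$.*

*Proof.* Fix a firm and let $v_n$ be its column of $K_n$. Let $\bar y$ have entry $\bar D_i>0$ at the firm's stores and zero elsewhere. Put $y_n=\bar y-\gamma Lv_n$, so that $y_{n,i}=\bar D_i-D_{n,i}$ at the firm's stores.

At a rival's store j, the entry of $v_{n+1}-\gamma v_n$ is $h_{n,j}y_{n,j}$. At an own store i it is $f_i(D_{n,i})$. By the mean value theorem, this equals $\tilde h_{n,i}y_{n,i}$ for some $\tilde h_{n,i}\in(0,1)$. Thus $v_{n+1}=\gamma v_n+\tilde H_ny_n$ for a diagonal matrix $\tilde H_n$ with diagonal entries in $(0,1)$, and

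$$y_{n+1}=\gamma\,(I-\tilde H_n+R\tilde H_n)\,y_n+(1-\gamma)\bar y .$$

The matrix in parentheses is nonnegative. It does not increase the norm $\sum_jd_j|y_j|$, because $\sum_jd_jR_{jl}\le d_l$. Iterating gives, for $n\ge1$,

$$y_{n,i}\ge(1-\gamma)\bar D_i-\gamma^n\sum_jd_j|y_{0,j}|/d_i ,$$

which is eventually positive. For the last claim, take $K_0=K^*$. □

**Lemma 2 (Energy Estimate).** *Let Assumptions 2 and 3 hold, and let H contain admissible rates $h_j$. Put $\theta_j=\min\{1,h_j/h_j^*\}$ and $\omega_j=d_jh_j/(2-\theta_j)$. Suppose that*

$$x'=\gamma(I-HL)x+Hq,\qquad o_j=(2-\theta_j)\,\gamma(Lx)_j-(1-\theta_j)\,q_j .$$

*Then*

$$Q(x')\le\gamma^2Q(x)+\sum_j\omega_j\big(|q_j|^2-|o_j|^2\big).$$

*Proof.* The rates $h_j/\theta_j=\max\{h_j,h_j^*\}$ are admissible. Let $\hat H$ be their diagonal matrix. By Assumption 3, the self-adjoint operator $\hat H^{1/2}L\hat H^{1/2}$ has eigenvalues at most one. Hence $Q(z)\le\sum_jd_j\theta_j|z_j|^2/h_j$ for all z.

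Put $y=q-\gamma Lx$, so that $x'=\gamma x+Hy$. Then

$$
\begin{aligned}
Q(x')-\gamma^2Q(x)&=2\langle Hy,\,q-y\rangle+Q(Hy)\\
&\le\sum_jd_jh_j\big[2y_j\cdot q_j-(2-\theta_j)|y_j|^2\big]\\
&=\sum_j\omega_j\big[|q_j|^2-|(2-\theta_j)y_j-q_j|^2\big].
\end{aligned}
$$

Finally, $(2-\theta_j)y_j-q_j=-o_j$. □

For one store and $D,D^*<\bar D$, define $\eta=h(D)/h^*$, $\theta=\min\{1,\eta\}$, and

$$s=u(D)-u^*,\qquad \tau=f^*\,(\ell(D)-\ell^*),\qquad J=(2-\theta)(D-D^*)+(1-\theta)(\tau-s).$$

Here s is the profit effect and τ is the delay effect.

**Lemma 3 (One-Store Inequality).** *(a) Under Assumptions 1 and 4, $\tau^2+s^2\le J^2/2$. (b) For an LQ store with $\bar h\le10h^-$, $1.05\,\tau^2+s^2\le J^2/2$.*

*Proof.* If $\eta=1$, then $s=\tau=0$. Suppose $\eta\ne1$.

(a) Since $(\sqrt f)'=-h/(2\sqrt f)$, Assumption 1 says that $f\ell^2$ is nonincreasing on $D<\bar D$. Because ℓ is nondecreasing, it is then locally Lipschitz. Differentiating u and $f\ell^2$ gives $u'=f\ell'\in[0,1/2]$ almost everywhere.

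If $D<D^*$, then $\theta=1$, and $f\ge f^*$ between D and $D^*$. Hence $|\tau|\le|s|\le|D-D^*|/2=|J|/2$, which suffices.

If $D>D^*$, then $0.3\le\eta<1$ by Assumption 4. Write f and ℓ for the values at D, so that $\ell^*=\eta\ell$ and $\tau=f^*\ell(1-\eta)>0$. The quantity s is the integral of the nonincreasing function $f\ell^2$ against $d\ell/\ell^2$, a measure of total mass $(1-\eta)/(\eta\ell)$. Therefore

$$f\ell(1-\eta)/\eta\le s\le\eta\tau .$$

With $r=s/\tau$, this gives $0\le r\le\eta$ and $f/f^*\le r\eta$.

From $u=D+f\ell$ we get $D-D^*=s-\tau+(f^*-f)\ell$. Hence $J=s-\tau+(2-\eta)(f^*-f)\ell$, and

$$\frac J\tau\ \ge\ r-1+\frac{(2-\eta)(1-r\eta)}{1-\eta}.$$

We need the right side to be at least $\sqrt{2+2r^2}$. The former is affine in r and the latter convex, so it is enough to check the endpoints. At $r=0$, the right side is $1/(1-\eta)\ge10/7>\sqrt2$. At $r=\eta$, it is $1+2\eta-\eta^2$, and

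$$(1+2\eta-\eta^2)^2-2-2\eta^2=(1-\eta^2)(4\eta-1-\eta^2)\ge0\quad\text{on }[0.3,1].$$

(b) There is a threshold $D^c$ below which the cap $\bar h$ binds. For $D^c\le D<\bar D$,

$$D=\lambda(h^-+h^+-2h),\qquad f=\lambda(h^2-h^-h^+).\tag{7}$$

Since $\eta\neq1$, both rates lie in $[\sqrt{h^-h^+},\bar h]$. Put $\rho=h^-h^+/(h^*)^2$. Then $0.1\le\rho\le1$ and $\eta\ge\sqrt\rho$.

First let $D,D^*\ge D^c$. In units of $\lambda(h^*-h)$,

$$D-D^*=2,\qquad\tau=(1-\rho)/\eta,\qquad s=1-\rho/\eta .$$

If $\eta>1$, then $J=2$ and $1.05\tau^2+s^2\le1.05(0.81)+1<2$.

If $\eta<1$, then $J=(1+2\eta-\eta^2)/\eta$. Since $0\le\eta-\rho\le\eta-0.1$, it suffices that

$$\sqrt{2.1(0.81)+2(\eta-0.1)^2}\le1+2\eta-\eta^2\quad\text{on }[0.3,1].$$

The left side is convex, the right side is concave, and the inequality holds at both endpoints.

Now allow the cap to bind strictly. Moving D below $D^c$ leaves s and τ unchanged and increases $|J|$. Moving $D^*$ a distance ξ below $D^c$ leaves s unchanged. It raises the positive quantities τ and J by $\xi(1-\eta)/\eta$ and $\xi/\eta$, respectively. Because $\eta\ge\sqrt{0.1}$, we have $\sqrt{2.1}\,(1-\eta)\le1$. The triangle inequality therefore preserves $\sqrt{2.1\tau^2+2s^2}\le J$. □

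**The decomposition.** Let $U=\operatorname{diag}(u_i)$, $Z=(1-\gamma)K^*$, and $E_n=K_n-K^*$. The fixed-point equation is $Z=H^*(U^*\Omega-\gamma LK^*)$. Subtracting it from (6) gives the exact identity

$$E_{n+1}=\gamma(I-H_nL)E_n+H_n\big[(U_n-U^*)\Omega-(H_n^{-1}-H^{*-1})Z\big].\tag{8}$$

With $\Delta=\operatorname{diag}(d_i)$, the fixed-point equation also gives

$$Z=G\Delta U^*\Omega,\qquad G=(1-\gamma)\big[(1-\gamma)\Delta H^{*-1}+\gamma\Delta L\big]^{-1}.$$

Under Assumption 2, G is symmetric and positive definite. So there are vectors $g_j\in\mathbb R^N$ with $G_{ji}=g_j\cdot g_i$. Put $w_k=\sum_{i:k(i)=k}d_iu_i^*g_i$. Then

$$Z_{jk}=g_j\cdot w_k,\qquad g_i\cdot w_{k(i)}=f_i^*>0,$$

where positivity follows from Lemma 1. Define

$$\kappa_i=|g_i|^2\,|w_{k(i)}|^2/(f_i^*)^2 .$$

For an independent store, $w_{k(i)}$ is a multiple of $g_i$, so $\kappa_i=1$.

**Lemma 4 (Contraction).** *Let Assumptions 2 and 3 hold. Suppose that $\kappa_i\tau^2+s^2\le J^2/2$ at every store i and for all $D<\bar D_i$. Then $D_n-D^*=O(\gamma^n)$, uniformly over bounded sets of terminal valuations.*

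*Proof.* By Lemma 1, we may restart the count at $n_0$ and assume $D_{n,i}<\bar D_i$ for all n. Define a scalar array $a_n^k$ for each firm, and one array $b_n$ with entries in $\mathbb R^N$. Each follows the recursion $x_{n+1}=\gamma(I-H_nL)x_n+H_nq_n$.

- The array $a^k$ starts at column k of $E_0$. Its input is $q^k_{n,i}=s_{n,i}$ at the firm's stores and zero elsewhere.
- The array b starts at zero. Its input is $q^b_{n,j}=-(\ell_{n,j}-\ell_j^*)\,g_j$.

Since $Z_{jk}=g_j\cdot w_k$, identity (8) and induction give

$$(E_n)_{jk}=a^k_{n,j}+b_{n,j}\cdot w_k .\tag{9}$$

Fix n, and let $o^k$ and $o^b$ be the corresponding outputs in Lemma 2. At a store i with owner k, we have $q_i^b\cdot w_k=-\tau_i$. Together with (9), this gives

$$o_i^k+o_i^b\cdot w_k=J_i .$$

We also have

$$|q_i^b|^2=\kappa_i\tau_i^2/|w_k|^2,\qquad|o_i^b|^2\ge(o_i^b\cdot w_k)^2/|w_k|^2 .$$

Now set

$$\Lambda_n=Q(b_n)+\sum_kQ(a_n^k)/|w_k|^2 .$$

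Apply Lemma 2 to each array. For $a^k$, discard the terms at rivals' stores, which are nonpositive because the input there is zero. This yields

$$
\begin{aligned}
\Lambda_{n+1}-\gamma^2\Lambda_n&\le\sum_i\frac{\omega_i}{|w_{k(i)}|^2}\Big[\kappa_i\tau_i^2+s_i^2-\big(o_i^b\cdot w_{k(i)}\big)^2-\big(o_i^{k(i)}\big)^2\Big]\\
&\le\sum_i\frac{\omega_i}{|w_{k(i)}|^2}\Big[\kappa_i\tau_i^2+s_i^2-\tfrac12J_i^2\Big]\le0 .
\end{aligned}
$$

Thus $\Lambda_n\le\gamma^{2n}\Lambda_0$. By (9) and $\langle Lx,Lx\rangle\le2Q(x)$, we get $LE_n=O(\gamma^n)$. The entries of $D_n-D^*$ are entries of $\gamma LE_n$. □

**Proof of Proposition 2.** All $\kappa_i=1$, so Lemma 3(a) supplies the hypothesis of Lemma 4. Hence $D_n\to D^*$, and prices converge by continuity. The second term of (8) then tends to zero. The first term contracts by γ in the maximum norm, so $K_n\to K^*$. Taking any other fixed point as $K_0$ shows that $K^*$ is unique. By Proposition 1(a), $p^*$ maximizes V.

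Charging $p^*$ forever is an equilibrium in calendars. Conversely, take any equilibrium in calendars, and let $K^{(t)}$ be its matrix of discounted profits per visitor from date t onward. These matrices are uniformly bounded. No firm gains by changing its prices at date t alone, and traffic is positive. So the date-t prices solve (2) at the losses computed from $K^{(t+1)}$, and

$$K^{(t)}=F(K^{(t+1)})=F^n(K^{(t+n)})\quad\text{for every }n.$$

By the uniformity in Lemma 4, the losses computed from every $K^{(t)}$ equal $D^*$. The calendar is therefore constant at $p^*$. □

**Proof of Corollary 1.** By (7), $f\ell^2=\lambda(1-h^-h^+/h^2)$ is nonincreasing in D where the cap is slack. Where the cap binds, ℓ is constant and f decreases. This gives Assumption 1, and $\bar h\le1/2$ gives Assumption 3. Next, $h^\circ=\min\{\bar h,\sqrt{h^-h^+}\}$ and $h^-h^+\ge\bar h^2/10$, which gives Assumption 4. Finally, $p_i(D)$ is piecewise affine, so prices converge at the same rate as $D_n$. □

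**Proof of Proposition 3.** We have $G=(1-\gamma)(I-\gamma\Phi^*)^{-1}H^*\Delta^{-1}$. In a closed and connected market, Φ is stochastic and irreducible, with stationary distribution proportional to $(d_j/h_j)$. As $\gamma\to1$, the matrix $(1-\gamma)(I-\gamma\Phi)^{-1}$ tends to the matrix whose rows are that distribution. The convergence is uniform over the compact set of admissible rates. Hence the ratio $G_{\max}/G_{\min}$ of the largest entry of G to the smallest tends uniformly to one.

The coefficients $d_iu_i^*$ in $w_k$ are nonnegative, so $\kappa_i\le(G_{\max}/G_{\min})^2$. This is at most 1.05 for γ near one, whatever the ownership. Lemma 3(b) now supplies the hypothesis of Lemma 4. Uniqueness and conclusions 1 and 2 follow as in Proposition 2. □

**Proof of Proposition 4.** *The market.* Arrange N stores on a ring, with $R_{i,i+1}=\gamma$ (indices modulo N) and all other entries zero. Each store has one category, with

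$$h(p)=p,\qquad\pi(p)=-0.01+Bp-p^2,\qquad\bar h=1/3 .$$

Let σ be the share defined in §3.4 when every rate is 0.3. Choose B so that $\pi(0.3)=0.08/\sigma$. Then $B\ge0.6$ and the market is LQ. It has $h^\circ=0.1$, so Assumptions 1, 3, and 4 hold.

When all prices are 0.3, the loss from a defection is $(1-\sigma)\pi(0.3)/0.3=B-0.6=\pi'(0.3)$. So these prices form a constant-price equilibrium, which is unique by Proposition 1(b). At this equilibrium, $f^*=0.08$ and $f^*\ell'(D^*)=4/9$.

*An unstable eigenvalue.* Identity (8) does not use symmetry. Linearize it at $K^*$, writing $\delta_j$ for the change in $\ell_j$. Since $u'=f\ell'$ and $Z_{ii}=f^*$, the bracket in (8) has zero diagonal. Its other entries are $-\delta_jZ_{ji}$.

We seek a solution $E_n=\mu^nE$ with $|\mu|>1$. Use the identity $0.3\gamma L=(\mu I-\gamma\Phi^*)-(\mu-\gamma)I$ and the relation $\delta_i=\ell'(D^*)\,\gamma(LE)_{ii}$. A nonzero solution exists if some $\delta\ne0$ satisfies

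$$\delta_i=\tfrac49(\mu-\gamma)\sum_{j\ne i}\big[(\mu I-\gamma\Phi^*)^{-1}\big]_{ij}\,\frac{Z_{ji}}{Z_{ii}}\,\delta_j .$$

All matrices here are circulant, so $\delta_j=\zeta^j$ with $\zeta^N=1$ reduces this system to one equation. Put $z=1+(\mu-1)/0.3$. As $\gamma\to1$ with N fixed, $Z_{ji}/Z_{ii}\to1$, and the equation tends to

$$1=\tfrac49(z-1)\Big[\frac1{z-\zeta}-\frac{z^{N-1}}{z^N-1}\Big].$$

For $|z|>1$, the last fraction tends to $1/z$ as $N\to\infty$. The equation then becomes $\zeta=9z^2/(13z-4)$.

At $z_0=1+\sqrt{-7}/9$, both $|9z_0^2|$ and $|13z_0-4|$ equal $88/9$. The corresponding $\zeta_0$ therefore lies on the unit circle. Also $|z_0|>1$, and the corresponding $\mu_0=1+\sqrt{-7}/30$ has modulus above one.

Choose Nth roots of unity tending to $\zeta_0$. Near $z_0$, the functions in these equations are analytic and converge uniformly, and the limit is nonconstant. By Hurwitz's theorem, the exact equation has a root with $|\mu|>1$ if N is large and γ is then taken close to one. Fix such N and γ.

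*Convergent orbits are rare.* Near $K^*$, the map F is smooth. Split its derivative into the part with eigenvalues outside the unit circle and the remainder. In suitable norms, the first part expands by at least $c_1$ and the second by at most $c_2$, with $c_1>c_2>1$.

Consider two distinct orbits that stay forever in a small ball around $K^*$. If the first component of their difference were at least as large as the second, it would remain so and grow geometrically, which is impossible. The set W of points whose orbits stay in the ball therefore lies in a Lipschitz graph over a proper subspace. So W has measure zero.

The map F is polynomial on each of finitely many polyhedra, determined by which price bounds bind. Because L is invertible, the interior of each polyhedron contains a point at which $LK$ is diagonal. At such a point, the first-order condition in (2) makes the derivative of F equal to $E\mapsto\gamma\Phi E$. This is invertible because Φ is strictly diagonally dominant.

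The Jacobian determinant of F is thus nonzero almost everywhere, and preimages of null sets are null. Every orbit converging to $K^*$ starts in the null set $\bigcup_nF^{-n}(W)$. Finally, if prices converge, then $K_n$ converges to a fixed point of F, which must be $K^*$. □

## Appendix 2. Numerical Examples

Both examples are LQ markets with one category and $h(p)=p$.

**Example 1.** *Ignoring returning shoppers leads to underpricing.* Take four identical stores with $R_{ij}=1/3$ for $j\neq i$, and

$$\pi(p)=(p-0.05)(0.95-p),\qquad\bar h=0.5,\qquad\gamma=0.998 .$$

Corollary 1 applies. The equilibrium price solves $p^2-0.0475=\sigma\pi(p)$, where

$$\sigma=\tfrac14+\tfrac34\cdot\frac{1-\gamma}{1-\gamma+4\gamma p/3}.$$

This gives $p^*\approx0.30$, against a myopic price of 0.50. A retailer who applies (1) as if defectors never returned charges about 0.22.

**Example 2.** *Without inertia, stores can alternate promotions forever.* Take two identical stores with $R_{12}=R_{21}=1$, and

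$$\pi(p)=-0.16625+1.15p-p^2/2,\qquad\bar h=0.96,\qquad\gamma=20/21 .$$

Assumptions 1, 2, and 4 hold, but Assumption 3 does not. With j denoting the rival, recursion (3) gives

$$D_{n+1,i}=\gamma\big[f(D_{n,i})+(1-h_{n,j})D_{n,i}\big].$$

At $D=0.2$, the price is 0.95 and $f=0.285$. At $D=0.3$, the price is 0.85 and $f=0.195$. Since

$$\gamma\,[0.285+0.15(0.2)]=0.3,\qquad\gamma\,[0.195+0.05(0.3)]=0.2,$$

there is an equilibrium in calendars in which the two stores take turns charging 0.85 and 0.95.
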